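# Rough pilot estimators in ordinary backfitting for additive quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of Lee, Mammen and Park (2010) for ordinary quantile backfitting requires a smooth pilot estimator. We show that a condition of this kind is needed, and that its critical index on the scale of $q$-variation is $3/2$. For smooth models with a positive error density and twice continuously differentiable kernels, all bounded pilots of bounded $q$-variation, $q<3/2$, lead to the same normal limit. For $q>3/2$, models with constant components admit data-dependent pilots of bounded $q$-variation and almost optimal accuracy from which the algorithm fails. With three or more covariates its error grows geometrically. The failure can occur with every Lipschitz kernel if the updates are solved up to a tolerance of smaller order than the sampling error. For rational quantile levels and Baire-generic smooth unimodal kernels, it occurs with exact updates along a subsequence of sample sizes.

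## 1. Introduction

Backfitting reduces the estimation of an additive model to a sequence of univariate smoothing problems. In mean regression every step is linear, and under suitable conditions the starting value is forgotten at a geometric rate. See Buja, Hastie and Tibshirani (1989), Opsomer and Ruppert (1997) and Xia (2009) for ordinary backfitting, and Mammen, Linton and Nielsen (1999) for smooth backfitting.

For conditional quantiles the steps are nonlinear and less is known. Backfitting algorithms were proposed by Fan and Gijbels (1996) and Yu and Lu (2004). Horowitz and Lee (2005) analyzed a single update of a series estimator. Boente, Martínez and Salibián-Barrera (2017) studied the population version of a robust algorithm. The closest work to ours is Lee, Mammen and Park (2010), henceforth LMP, which gives asymptotic normality after a logarithmic number of cycles. Its assumption (A5) asks that the pilot be accurate. Its assumption (A6) asks that the pilot lie within $O_P(n^{-2/5-\Delta})$, for some $\Delta>0$, of a function with a Hölder continuous derivative. LMP remark that other function classes could be used. Such complexity conditions are common for two-step estimators; see Mammen, Rothe and Schienle (2012). Since every update smooths, one might expect iteration to make them unnecessary.

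We show that it does not, and we determine how far (A6) can be relaxed. Suppose that the pilot overfits the observations within distance $A$ of the quantile surface. The partial residuals then have a gap, and a kernel quantile can lie on either side of it. If the observations above and below the gap are sufficiently well balanced, the update can reproduce the overfitting. Each update receives the sum of $d-1$ such errors, so the gap widens when $d\ge3$.

Balancing is possible once $A$ exceeds $n^{-2/5}$ by a power of $n$. Overfitting $nA$ observations costs a $q$-variation of order $A(nA)^{1/q}$, which is of order one at $A=n^{-2/5}$ when $q=3/2$. We construct examples for every $q>3/2$ and prove that none exist for $q<3/2$.

The construction uses two devices from discrepancy theory: the rounding argument of Beck and Fiala (1981), and the pigeonhole argument of Beck (1981) and Spencer (1985). Very accurate balancing of random vectors is studied by Turner, Meka and Rigollet (2020). Binary sequences that are almost annihilated by a smooth kernel appear in Daubechies and DeVore (2003). Here one sequence must have this property in $d$ coordinates at once.

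Section 2 states the results and their limitations. Section 3 contains the proofs.

## 2. Main results

Let $d\ge2$ and
$$Y^i=m_1(X^i_1)+\cdots+m_d(X^i_d)+\varepsilon^i,\qquad 1\le i\le n,$$
where the $(X^i,\varepsilon^i)$ are i.i.d., $X^i\in[0,1]^d$ and $P(\varepsilon^i\le0\mid X^i)=\alpha\in(0,1)$. The intercept is absorbed into the components. We use the weights of LMP, equation (4.1),
$$K_h(x,u)=K\Big(\frac{x-u}h\Big)\Big/\int_0^1K\Big(\frac{v-u}h\Big)\,dv .$$
Given current estimates $\hat m_k$, $k\neq j$, the right derivative in $t$ of the kernel-weighted check loss is
$$G_j(x,t)=\frac1n\sum_{i=1}^nK_h(x,X_j^i)\Big\{I\Big(Y^i\le t+\sum_{k\ne j}\hat m_k(X^i_k)\Big)-\alpha\Big\}.$$
An *update with tolerance* $\eta\geq0$ is a Borel function $\hat m_j$ such that
$$G_j(x,\hat m_j(x))\ge-\eta,\qquad G_j(x,\hat m_j(x)-)\le\eta\qquad\text{for all }x\in[0,1].\tag{2.1}$$
For $\eta=0$ this says that $\hat m_j(x)$ minimizes the loss, and we call the update *exact*.

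A *run* starts from a pilot $\hat m_2^{[0]},\dots,\hat m_d^{[0]}$ and updates the components cyclically in the order $1,\dots,d$. We write $g_j^{[l]}=\hat m_j^{[l]}-m_j$ for the error after $l$ cycles. Adding a constant to an input only shifts the output by a constant, so it does not matter when the components are centered.

We write $\|\cdot\|$ for the supremum norm, and "w.h.p." for "on events whose probability tends to one". For $q\geq1$, the $q$-variation of a function on $[0,1]$ is
$$V_q(\phi)=\sup_{u_0<\dots<u_k}\Big(\sum_i|\phi(u_i)-\phi(u_{i-1})|^q\Big)^{1/q}.$$
It is bounded by the Hölder constant of exponent $1/q$.

We use the following assumptions.

**(B1)** $(\varepsilon,X)$ has a strictly positive, twice continuously differentiable density $p$ on $\mathbb R\times[0,1]^d$. The density $f_X$ is continuous.

**(B2)** The functions $m_j$ are twice continuously differentiable on $[0,1]$.

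**(B3)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $h\asymp n^{-1/5}$.

**(B4)** $K$ is twice continuously differentiable on $\mathbb R$.

These imply the conditions of LMP on the model and the kernel. Assumption (B1) asks more of the error density than theirs do.

We begin with a single update. Put $\psi^i=I(\varepsilon^i\le0)-\alpha$. LMP compare $\hat m_1(x)$ with a least squares update $\hat m_1^*(x)$. This is the average of
$$\sum_km_k(X_k^i)-\frac{\psi^i}{f_{\varepsilon|X}(0|X^i)}-\sum_{k\ge2}\hat m_k^{[0]}(X_k^i)$$
with weights $f_{\varepsilon|X}(0|X^i)K_h(x,X_1^i)$. The comparison can fail as soon as the pilot has less than one derivative.

**Proposition 2.1.** *Assume (B1) and (B3), and let the $m_j$ be constant. Fix $x\in(0,1)$, $0<s<1$ and $4s/\{5(1+s)\}<r<2/5$. There is a pilot whose errors are bounded by $2n^{-r}$ and are Hölder with exponent $s$ and constant $1$, such that w.h.p. every exact update satisfies $\hat m_1(x)-\hat m_1^*(x)\le-n^{-r}/2$.*

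Later cycles might repair such an error. The next theorem says when they need not. Let $\mathcal K$ be the set of $C^\infty$ kernels as in (B3) that are nonincreasing on $[0,1]$. With the topology of uniform convergence of all derivatives, $\mathcal K$ is completely metrizable.

**Theorem 2.2.** *Assume (B1)–(B3). Put $\bar r=2/5$ if all $m_j$ are constant, and $\bar r=1/5$ otherwise. Fix $0<r<\bar r$, $q>(1-r)/r$ and distinct points $x^+,x^-\in[0,1]$, and put $\delta=(\bar r-r)/20$. Say that a run* fails *if its pilot errors are continuous with*
$$\|g_j^{[0]}\|\le n^{-r},\qquad V_q(g_j^{[0]})\le1,\tag{2.2}$$
*and if, for every $j$,*
$$g_j^{[l]}(x^+)-g_j^{[l]}(x^-)\ge\begin{cases}2^{l-1}n^{-r}\ \text{ for all }l\ge1,&d\ge3,\\ n^{-r}\ \text{ for }1\le l\le n^{\delta},&d=2.\end{cases}\tag{2.3}$$

*(a) W.h.p. there is a failing run with tolerance $n^{-2/5-\delta}$.*

*(b) Let $K\in C^\infty$, let $\alpha$ be rational, and let $n\to\infty$ with $n\alpha$ an integer. For every fixed $M>0$, w.h.p. there is a failing run with tolerance $n^{-M}$.*

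*(c) Let $\alpha$ be rational. For every $K$ outside a meagre subset of $\mathcal K$, there is a sequence of sample sizes along which, w.h.p., some pilot makes every exact run fail.*

*If $d\ge d_0(r,q)$, the pilot errors can in each case be chosen Hölder with exponent $1/q$ and constant $1$.*

The left side of (2.3) does not depend on the centering. For $d\ge3$, no choice of the number of cycles gives the rate $n^{-2/5}$ at both points. With constant components and $r$ close to $2/5$, the pilot has the accuracy required by LMP, and $(1-r)/r$ is close to $3/2$.

For the converse, put $p_j(x_j)=\int p(0,x)\,dx_{-j}$ and $\bar p_j(x)=\int K_h(x,u)p_j(u)\,du$. Define
$$\zeta_j(x)=-\frac{1}{n\bar p_j(x)}\sum_{i=1}^nK_h(x,X_j^i)\psi^i,\qquad \Pi_jg(x_j)=\frac1{p_j(x_j)}\int\sum_{k\ne j}g_k(x_k)\,p(0,x)\,dx_{-j}.$$
The bias $\beta_j^*(x)$ of the oracle estimator is the solution of
$$E\big[K_h(x,X_j)\{I(\varepsilon+m_j(X_j)\le m_j(x)+\beta_j^*(x))-\alpha\}\big]=0.$$
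It is $O(h^2)$ on $[2h,1-2h]$ and $O(h)$ elsewhere. Let $\beta=(\beta_1,\dots,\beta_d)$ be the tuple for which $\int\beta_j=0$ and $\beta_j+\Pi_j\beta-\beta_j^*$ is constant for each $j$. The proof shows that $\beta$ exists, is unique, and satisfies $\|\beta_j-\beta_j^*\|=O(h^2)$.

**Theorem 2.3.** *Assume (B1)–(B4), and fix $1\le q<3/2$ and $B,\delta>0$. Consider all runs with tolerance $n^{-2/5-\delta}$ whose pilot components are Borel and lie within $n^{-2/5-\delta}$, in supremum norm, of functions $\phi$ with $\|\phi\|\le B$ and $V_q(\phi)\le B$. There is a constant $C$ such that w.h.p., for all these runs, all $j$ and all $l\ge C\log n$,*
$$\Big\|g_j^{[l]}-\int g_j^{[l]}-\zeta_j-\beta_j\Big\|\le\frac{Cn^{-2/5}}{\log n}.$$
*In particular, for $0<x<1$,*
$$\sqrt{nh}\Big\{g_j^{[l]}(x)-\int g_j^{[l]}-\beta_j(x)\Big\}\to N\Big(0,\frac{\alpha(1-\alpha)f_{X_j}(x)}{p_j(x)^2}\int K^2\Big)$$
*in distribution.*

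Over the models and kernels satisfying (B1)–(B4), the critical variation index is therefore $3/2$ for every $d\ge2$, also for exact updates. If $d$ is unrestricted, the critical Hölder exponent is $2/3$. The exponent $2/5$ in the approximation requirement of (A6) is sharp too, because the pilots in (2.2) are within $n^{-r}$ of the true functions. For Hölder exponents between $2/3$ and $1$, a single update can fail but the iteration recovers. Theorem 2.3 needs neither consistency of the pilot nor an upper bound on $l$, in agreement with a conjecture of LMP.

The examples have limitations. The index $3/2$ is reached for constant components; for general components the construction needs $q>4$. Parts (a) and (b) use unfavorable choices among the solutions of (2.1). Part (c) involves no such choice, but it does not decide what happens with exact updates and a prescribed kernel such as the Epanechnikov kernel. We do not treat $q=3/2$ or smooth backfitting.

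Two further comments concern the comparison with LMP. First, they minimize over a compact set that contains the true values in its interior. Such a constraint is inactive in our examples during the first $c\log n$ cycles, for some $c>0$; see the end of Section 3.2. Second, a Taylor expansion gives, at interior points,
$$\beta_j^*=h^2\Big(\frac{m_j''}2+\frac{m_j'p_j'}{p_j}-\frac{(m_j')^2\dot p_j}{2p_j}\Big)\int v^2K(v)\,dv+o(h^2),$$
where $\dot p_j(x_j)=\int\partial_ep(0,x)\,dx_{-j}$. The third term is known from univariate kernel quantile estimation (Jones and Hall, 1990), but it is absent from the bias formulas of LMP and of their correction. Our proofs do not rely on their results.

## 3. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. The norm of a tuple is the largest norm of its components.

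### 3.1. Proof of Proposition 2.1

Put $A=n^{-r}$. Mark the observations with $|X_1^i-x|\le h$ and $|\varepsilon^i|\le A$. Let $g_k^{[0]}=0$ for $k\geq3$, and let
$$g_2^{[0]}(u)=\max_{i\text{ marked}}(2A-|u-X_2^i|^s)_+ .$$
Every observation with $|X_1^i-x|\le h$ and $\varepsilon^i\le A$ has $\varepsilon^i-g_2^{[0]}(X_2^i)\le-A$. Hence $G_1(x,m_1(x)-A)\ge cA-O_P(n^{-2/5})$, and w.h.p. $\hat m_1(x)\le m_1(x)-A$.

The expected number of observations with $|X_1^i-x|\le h$ and $g_2^{[0]}(X_2^i)\ne0$ is at most $Cnh(A+nhA^{1+1/s})=o(nh)$. Therefore $\hat m_1^*(x)-m_1(x)=O_P(n^{-2/5})+o_P(A)=o_P(A)$. ∎

### 3.2. Proof of Theorem 2.2

Put $A=n^{-r}$, $a_0=n^{-2/5+4\delta}$ and $a=a_0+h\max_j\|m_j'\|$. Note that $\delta<1/50$ and $A/a\ge cn^{16\delta}$. We shall choose labels $b^i\in\{0,1\}$, where $b^i=1$ means that observation $i$ is to stay below the fit. They will satisfy
$$b^i=I(\varepsilon^i\le0)\quad\text{whenever }|\varepsilon^i|>a_0.\tag{3.1}$$
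The aim is to control
$$S_j(x)=\sum_i(b^i-\alpha)k_x(X_j^i),\qquad k_x(u)=hK_h(x,u).$$

By (B1), the law of $(\varepsilon,X)$ can be written as a mixture of three laws. Types 1 and 2 are both uniform on $[-\alpha a_0,(1-\alpha)a_0]\times[0,1]^d$, with probabilities $ca_0$ and $ca_0/\log n$. Type 0 is the remainder. We generate the sample in this way. Given $X^i$ and the type, $\psi^i$ has mean zero. W.h.p. the numbers of observations of types 1 and 2 satisfy $N_1\asymp n^{3/5+4\delta}$ and $N_2\asymp N_1/\log n$. We give type 0 the labels $I(\varepsilon^i\le0)$, so (3.1) holds.

Divide $[0,1]$ into $D$ equal cells, where $n^{1/5}\le D\le2n^{1/5+6\delta}$. For a fixed integer $R\ge0$, let $\mathcal V$ be the space of functions $\sum_jf_j(x_j)$ in which each $f_j$ is a polynomial of degree at most $R$ on every cell.

**Lemma 3.1.** *W.h.p., for every labeling of type 2 there are a labeling of type 1 and numbers $z^i$ with $\sum|z^i|\le CD$ such that*
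$$\sum_i(b^i-\alpha-z^i)f(X^i)=0\qquad\text{for all }f\in\mathcal V.$$
*If $n\alpha$ is an integer, we can also require $\sum z^i=0$.*

*Proof.* Use a fixed polynomial basis in the local coordinate of each cell. Every $f\in\mathcal V$ has a representation whose coefficients have absolute sum at most $CD\|f\|_1$. In particular, $\|f\|\le CD\|f\|_1$. Bernstein's inequality, applied to each basis function and each cell count, gives w.h.p.
$$\Big|\sum_{\text{type }0}\psi^if(X^i)\Big|+\sum_{\text{type }2}|f(X^i)|\le C\big(\sqrt{nD\log n}+N_2\big)\|f\|_1=o(N_1)\|f\|_1 .$$

For fixed $f$ with $\|f\|_1=1$, the average of $|f(X^i)|$ over type 1 lies in $[0.9,1.1]$ except with probability $2\exp(-cN_1/D)$. The unit sphere of $(\mathcal V,\|\cdot\|_1)$ has a $0.1$-net of size $e^{CD}$, and $D^2=o(N_1)$. Thus w.h.p. $\sum_{\text{type }1}|f(X^i)|\ge N_1\|f\|_1/2$ for all $f\in\mathcal V$.

By the Hahn–Banach theorem there are $y^i$ with $|y^i|\le\min(\alpha,1-\alpha)$ and
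$$\sum_{\text{type }1}y^if(X^i)=-\sum_{\text{types }0,2}(b^i-\alpha)f(X^i),\qquad f\in\mathcal V.$$
So the polytope of fractional labels $b^i\in[0,1]$ of type 1 that satisfy $\sum_i(b^i-\alpha)f(X^i)=0$ on $\mathcal V$ is nonempty. A vertex has at most $\dim\mathcal V\le CD$ noninteger coordinates. Round them, and let $z^i$ be the rounding errors. If $n\alpha$ is an integer, taking $f=1$ shows that these coordinates have an integer sum, which the rounding can preserve. ∎

*Labels for part (a).* Take $R=0$ and $D=\lceil n^{1/5+6\delta}\rceil$, and label type 2 arbitrarily. Let $\bar k_x$ take on each cell the value of $k_x$ at its midpoint. Then $k_x-\bar k_x$ is bounded by $C/(Dh)$ and vanishes outside $[x-2h,x+2h]$. By Lemma 3.1,
$$S_j(x)=\sum_i z^i\bar k_x(X_j^i)+\sum_i\psi^i(k_x-\bar k_x)(X_j^i)+\sum_i(b^i-\alpha-\psi^i)(k_x-\bar k_x)(X_j^i).$$
Only types 1 and 2 contribute to the last sum. Bernstein's inequality on a fine grid of $x$ shows that w.h.p. the three terms are uniformly bounded by $CD$, $C\sqrt{nh\log n}/(Dh)$ and $CN_1/D$. Hence $\|S_j\|\le Cn^{2/5-2\delta}$, and
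$$\|S_j\|\le nh\eta\qquad\text{for all }j\tag{3.2}$$
holds with $\eta=n^{-2/5-\delta}$.

Parts (b) and (c) require a balance much finer than the weight of one observation.

**Lemma 3.2.** *Fix $M>0$ and let $n\alpha$ be an integer. Let $\pi$ be a signed measure on $[0,1]$ with total mass zero and total variation at most $2$. There is $R=R(M,\delta)$ such that w.h.p. some labels satisfy (3.1) and, for all $j$ and all $f\in C^{R+1}[0,1]$,*
$$\Big|\sum_i(b^i-\alpha)f(X_j^i)-\int f\,d\pi\Big|\le n^{-M}\max_{0\le k\le R+1}h^k\|f^{(k)}\|.$$

*Proof.* Take $D=\lceil n^{1/5+\delta}\rceil$ and $R$ with $\delta(R+1)>M+1$. Put $\lambda=n^{-M-3}$.

*Step 1: reduction to moments.* Let $y\in[0,1]$ be the local coordinate in a cell, and put $y_\ell=(\ell-1)/R$. Let $Q_1,\dots,Q_R$ be the polynomials of degree at most $R$ with $Q_\ell(0)=0$ and $Q_\ell'(y_{\ell'})=I(\ell=\ell')$. Together with $1$ they form a basis.

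Put $\mu_j=\sum_i(b^i-\alpha)\delta_{X_j^i}-\pi$, and let $F_{j,v}$ be its mass on the first $v$ cells. Our labels will have $F_{j,D}=0$. The measures
$$\mu_{j,v}=\mu_j|_{\text{cell }v}+F_{j,v-1}\delta_{(v-1)/D}-F_{j,v}\delta_{v/D}$$
then have mass zero and sum to $\mu_j$. Define $w_{j,v}=(\int Q_\ell(y)\,d\mu_{j,v})_{\ell\le R}$. If $|F_{j,v}|\le CD$, the total variations of the $\mu_{j,v}$ sum to at most $Cn$. Taylor's formula on each cell gives
$$\Big|\int f\,d\mu_j\Big|\le C\Big\{\sum_v|w_{j,v}|_1+n(Dh)^{-R-1}\Big\}\max_{k\le R+1}h^k\|f^{(k)}\|.$$
It therefore suffices to achieve $F_{j,D}=0$, $|F_{j,v}|\le CD$ and $|w_{j,v}|_\infty\le2n\lambda$.

*Step 2: switches.* Fix a small $\theta<1/R$, and put $L=\lceil C_1D\log n\rceil$ with $C_1$ large. The *scales* are the numbers $t=\theta2^{-k}\ge\lambda$ with $k\ge2$.

Split type 2 by index into $d$ groups of nearly equal size. For each member of group $j$, condition on the cell containing $X_j^i$ and on which interval $J_\ell=[y_\ell,y_\ell+\theta)$, if any, contains its local coordinate. W.h.p. each triple $(j,v,\ell)$ receives at least $cN_2/D$ observations, which is of larger order than $D^2\log^2n$. For each triple, each scale $t$ and each sign $\varsigma$, we can thus set aside $32D$ batches of $L$ observations. All batches are disjoint and conditionally independent.

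Consider one batch, with parameters $(j,v,\ell,t,\varsigma)$. Cut $J_\ell$ into intervals of length $4t$. Write the local coordinate of $X_j^i$ as $u_i+\xi_it$, where $\xi_i=1$ in the right half of its interval and $\xi_i=-1$ in the left half. The $\xi_i$ are independent fair signs, independent of the $u_i$ and of the other coordinates.

Attach to observation $i$ a vector with the following entries:

- for every $k\ne j$ and every cell, the indicator that $X_k^i$ lies in the cell, and its products with $Q_1,\dots,Q_R$ evaluated at the local coordinate;
- the numbers $\{Q_{\ell'}(u_i+t)+Q_{\ell'}(u_i-t)\}/2$, for $\ell'\le R$.

The $2^L$ subset sums of these vectors lie in at most $(CL/\lambda)^{dD(R+1)}\le2^{L/2}$ cubes of side $\lambda$. A Hamming ball of radius $L/10$ has at most $2^{0.47L}$ elements. So two subsets that differ in at least $L/10$ elements have sums in the same cube. Choose such a pair as a function of the vectors alone, and let $e_i\in\{-1,0,1\}$ be the difference of their indicators.

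We call $(e_i)$ a *switch*. Initially we set $b^i=0$ where $e_i=1$, and $b^i=1$ where $e_i=-1$. Throwing the switch replaces $b^i$ by $b^i+e_i$. The indicator entries are integers and cancel exactly. Since $d\geq2$, this also gives $\sum e_i=0$. Thus throwing the switch changes no $F_{k,v'}$. It changes each entry of each $w_{k,v'}$ other than $w_{j,v}$ by at most $\lambda$. It changes entry $\ell'$ of $w_{j,v}$ by
$$t\sum_ie_i\xi_i\{I(\ell'=\ell)+O(\theta)\}+O(\lambda),$$
where the $O(\theta)$ terms depend only on the $u_i$.

The $\xi_i$ are independent of the $e_i$. By the central limit theorem, $\varsigma\sum e_i\xi_i\in[\sqrt L/4,2\sqrt L]$ with probability at least $1/8$. The $O(\theta)$ terms contribute a vector of expected norm at most $C\theta t\sqrt L$. For small $\theta$, it follows that with probability at least $1/16$ the change in $w_{j,v}$ has the form
$$t\sqrt L\,(\varsigma\vartheta\,\mathbf e_\ell+\mathbf r),\qquad \tfrac14\le\vartheta\le2,\quad|\mathbf r|_1\le\tfrac18,\tag{3.3}$$
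where $\mathbf e_\ell$ is the $\ell$th unit vector. By Hoeffding's inequality, w.h.p. at least $D$ switches satisfy (3.3) for each choice of $(j,v,\ell,t,\varsigma)$.

*Step 3: using the switches.* Put all switches in their initial positions, label the rest of type 2 arbitrarily, and apply Lemma 3.1. Then $F_{j,D}=0$ and $|F_{j,v}|+|w_{j,v}|_1\le CD$.

Treat each $w=w_{j,v}$ separately, ignoring for now the effects of switches that belong to other pairs $(j,v)$. Go through the scales in decreasing order. While $|w|_\infty>2t\sqrt L$, choose a largest entry $w_\ell$ in absolute value, and throw an unused switch of scale $t$ satisfying (3.3) with $\varsigma=-\operatorname{sign}w_\ell$. This lowers $|w|_1$ by at least $t\sqrt L/8$.

The first scale needs at most $CD/\sqrt L\le D$ throws, and each later scale at most $32R$. At the end $|w|_\infty\le4\lambda\sqrt L$. There are at most $n$ switches in all, so the ignored effects add at most $n\lambda$ to each entry. ∎

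*Labels for part (b).* Apply Lemma 3.2 with $\pi=0$ and $f=k_x$. Since $h^k\|k_x^{(k)}\|$ is bounded for each $k$, we obtain (3.2) with $\eta=n^{-M}$.

*Labels for part (c).* Put $s^i=2b^i-1$. On $\mathcal X_j=\{X_j^1,\dots,X_j^n,x^+,x^-\}$ define $s_j(X_j^i)=s^i$ and $s_j(x^\pm)=\pm1$. Let $\mathcal E_n(K)$ be the event that some labels satisfy (3.1) and
$$s_j(x)S_j(x)<0\qquad\text{for all }j\text{ and all }x\in\mathcal X_j.\tag{3.4}$$

By taking convex combinations, kernels $K_0$ with $K_0''(0)<0$ are dense in $\mathcal K$. Fix such a $K_0$ and an integer $k\ge2$. Fix also an even $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Put
$$\gamma=n^{-4k},\qquad \tilde K_n(u)=K_0(u)-\gamma\chi(n^3u).$$
The kernel $\tilde K_n/\int\tilde K_n$ belongs to $\mathcal K$ for large $n$ and converges to $K_0$ in $C^k$. It lies in the open set
$$\mathcal O_n=\{K\in\mathcal K:\|K-\tilde K_n\|<\gamma n^{-5/2}\}.$$

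Apply Lemma 3.2 with $M=4k+2$ and $\pi=(\gamma/n)(\delta_{x^-}-\delta_{x^+})$. Let $k_x^0$ be the weights of $K_0$, and put $c_0(u)=h^{-1}\int_0^1K_0((v-u)/h)\,dv\in[1/2,1]$. Uniformly in $x$ and in $K\in\mathcal O_n$,
$$S_j(x)=\frac\gamma n\{k_x^0(x^-)-k_x^0(x^+)\}-\gamma\sum_i(b^i-\alpha)\frac{\chi(n^3(x-X_j^i)/h)}{c_0(X_j^i)}+O(\gamma n^{-3/2}).$$
W.h.p. the points of $\mathcal X_j$ are more than $n^{-3}$ apart. At $x=X_j^i$ the $i$th summand then dominates, and at $x=x^\pm$ the first term dominates. This gives (3.4), so $\inf_{K\in\mathcal O_n}P(\mathcal E_n(K))\to1$.

Since $K_0$ and $k$ were arbitrary, for each $N$ the set
$$\{K\in\mathcal K:P(\mathcal E_n(K))>1-1/N\text{ for some }n\ge N\}$$
contains a dense open set. The intersection over $N$ has a meagre complement, and each of its members satisfies $\limsup_nP(\mathcal E_n(K))=1$.

*The pilot.* We use the notation $s^i$, $s_j$ and $\mathcal X_j$ in all three parts. By (3.1), $s^i\varepsilon^i\le a$ for all $i$, and $s^i\varepsilon^i=-|\varepsilon^i|$ when $|\varepsilon^i|>a$. We need a pilot such that, for all $i$,
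$$s^i\Big\{\sum_{k>j}g_k^{[0]}(X_k^i)-\varepsilon^i\Big\}\ge\begin{cases}A-a,&j=1,\\-a,&j>1.\end{cases}\tag{3.5}$$
Let $g_k^{[0]}=0$ for $k\ge3$. Let $g_2^{[0]}$ have a triangular peak of height $s^iA$ at each $X_2^i$ with $|\varepsilon^i|\le A$. Make the peaks disjoint and so narrow that they contain no other $X_2^{i'}$. Then (3.5) holds. W.h.p. there are at most $CnA$ peaks, so $V_q(g_2^{[0]})^q\le CnA^{1+q}\to0$. This proves (2.2).

For the Hölder version, choose $c_1>0$ so that $w=n^{-rq+c_1}$ satisfies $nAw\le n^{-c_1}$. Call $i$ *central* if $|\varepsilon^i|\le dA$. In each coordinate $k\ge2$, place a peak of height $s^iA$ and half-width $w$ at every central $X_k^i$ that has no other central point within $2w$. The Hölder constant of exponent $1/q$ is at most $2Aw^{-1/q}\to0$.

The probability that a given observation has a central neighbor in all $d-1$ coordinates is at most $C(nAw)^{d-1}$. To see this, sum over the partitions of the coordinates according to the neighbor used; a block of $b$ coordinates contributes $CnAw^b\le C(nAw)^b$. If $c_1(d-1)>1$, then w.h.p. every central observation receives a peak, and it satisfies (3.5). The other observations satisfy (3.5) because $|\varepsilon^i|>dA$.

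*The iteration.* Consider an update of component $j$ with current errors $g_k$, and suppose that
$$\Lambda=\min_is^i\Big\{\sum_{k\ne j}g_k(X_k^i)-\varepsilon^i\Big\}-a>0 .$$
Observations with positive weight at $x$ have $|m_j(X_j^i)-m_j(x)|\le a$. Hence
$$G_j(x,m_j(x)+t)=\frac{S_j(x)}{nh}\qquad\text{for }-\Lambda\le t<\Lambda.$$
Under (3.4), every exact update has $s_jg_j\ge\Lambda$ on $\mathcal X_j$. Under (3.2), every Borel error function with values in $[-\Lambda,\Lambda]$ satisfies (2.1), and we choose one that equals $\Lambda s_j$ on $\mathcal X_j$.

Write $A_j=\min_{\mathcal X_j}s_jg_j$. By (3.5), the first cycle gives $A_1\ge A-2a$ and $A_j\ge A-4a$ for $j>1$. Every later update gives
$$A_j\ge\sum_{k\ne j}A_k-2a,$$
as long as the right side is positive. If $d=2$, then $A_j\ge A-4la\ge A/2$ after $l\le n^\delta$ cycles. If $d\ge3$, then $\min_jA_j-2a$ at least doubles in each cycle, so $A_j\ge2^{l-1}(A-6a)\ge2^{l-2}A$. Since $g_j(x^+)-g_j(x^-)\ge2A_j$, we obtain (2.3). ∎

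Finally, w.h.p. $n^{-1}\sum_iK_h(x,X_j^i)\{I(\varepsilon^i\le a)-\alpha\}\ge ca>\eta$ for all $x$, and symmetrically at $-a$. Every update therefore satisfies $\|g_j\|\le\sum_{k\ne j}\|g_k\|+2a$. So the errors remain $o(1)$ for $c\log n$ cycles, as claimed in Section 2.

### 3.3. Proof of Theorem 2.3

We center every error function at its Lebesgue mean, and put $g_1^{[0]}=0$. The proof has three parts. The population iteration contracts. The roughness of an iterate grows by at most a constant factor in each update. Once the error is small, sampling noise prevents the roughness from accumulating.

*The population iteration.* Put $H(e,x)=\int_0^ep(v,x)\,dv$ and
$$\Phi_j(x_j,e;g)=\int H\Big(e+\sum_{k\ne j}g_k(x_k),x\Big)dx_{-j}.$$
Let $T_jg(u)$ be the zero of $\Phi_j(u,\cdot\,;g)$. For bounded $g$ and $e$ we have $c\le\partial_e\Phi_j\le C$, and the second derivatives of $\Phi_j$ in $(u,e)$ are bounded and equicontinuous. Since $H(0,x)=0$, implicit differentiation gives, on bounded sets of tuples,
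$$\|T_jg-T_j\tilde g\|\le C\|g-\tilde g\|_1,\qquad\|(T_jg)'\|+\|(T_jg)''\|\le C\|g\|.\tag{3.6}$$
The next lemma is a coordinate descent argument of a standard kind; compare Luo and Tseng (1992).

**Lemma 3.3.** *For each $B_0$ there are $C$ and $\lambda<1$ such that the centered cyclic iteration $g_j\leftarrow T_jg$, started with $\|g^{[0]}\|\le B_0$, has norm at most $C\lambda^l\|g^{[0]}\|$ throughout cycle $l$. The same holds for the linear iteration $g_j\leftarrow-\Pi_jg$, in both $\|\cdot\|$ and $\|\cdot\|_1$.*

*Proof.* Consider the iteration without centering. Put $g_+(x)=\sum g_j(x_j)$ and
$$\mathcal R(g)=\int\!\!\int_0^{g_+(x)}H(e,x)\,de\,dx.$$
Each update minimizes $\mathcal R$ over one component. We have $|H|\le C$, with $H\ge c$ for $e\ge1$ and $H\le-c$ for $e\le-1$. So $\mathcal R(g)\ge c(\|g_+\|_1-1)$, and $g_+$ and the centered components stay bounded in $L_1$. By Markov's inequality, $\Phi_j(u,e;g)$ with centered inputs then has the sign of $e$ for $|e|\ge C$. Thus the centered components and $g_+$ stay uniformly bounded.

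On this range $c\le p\le C$, so $\mathcal R(g)\asymp\|g_+\|_2^2$. Let $z_1,\dots,z_d$ be the increments in one cycle. Strong convexity shows that the cycle lowers $\mathcal R$ by at least $c\sum\|z_j\|_2^2$. The $j$th marginal of $H(g_+(x),x)$ vanishes just after update $j$, so at the end of the cycle its $L_2$ norm is at most $C\sum\|z_k\|_2$. Also, $g_+$ is a sum of $d$ univariate functions with $L_2$ norms at most $\|g_+\|_2$. Therefore
$$c\|g_+\|_2^2\le\int g_+(x)H(g_+(x),x)\,dx\le C\|g_+\|_2\sum_k\|z_k\|_2 .$$
The value of $\mathcal R$ after a cycle is thus at most a constant times its decrease during the cycle. This gives geometric convergence in $L_2$, and (3.6) transfers it to the supremum norm.

For the linear iteration, replace $H(e,x)$ by $ep(0,x)$. The boundedness step is then unnecessary, and $\Pi_j$ maps $L_1$ boundedly into $L_\infty$. ∎

Let $B_0$ bound the centered pilot errors, and choose $L$ with $C\lambda^L\le1/2$. Suppose that each actual update differs from $T_jg$ by at most
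$$\Delta_1=n^{-1/5}\log n$$
in supremum norm. By (3.6), $L$ cycles take an error of norm $\|g\|\le B_0$ to one of norm at most $\|g\|/2+C\Delta_1$. For as long as the supposition holds, all errors are therefore bounded by a constant $B_1$, and throughout cycle $l$,
$$\|g\|\le C2^{-l/L}+C\Delta_1.\tag{3.7}$$

*The empirical process.* We may assume $q>1$. Put $s=1/q\in(2/3,1)$ and fix
$$0<\kappa<\min\Big\{\delta,\ \frac12\Big(\frac s{1+s}-\frac25\Big)\Big\}.$$
The existence of $\kappa$ is where $q<3/2$ is used.

For $\sigma=2^{-k}$, let $\omega(\phi,\sigma)=\sigma\sum_I\operatorname{osc}_I\phi$, where the sum runs over the dyadic cells $I$ of length $\sigma$. This is a version of the averaged modulus of Sendov and Popov (1988). Hölder's inequality gives $\omega(\phi,\sigma)\le V_q(\phi)\sigma^s$.

Let $\mathcal C(\rho)$ be the class of Borel functions with $\|\phi\|\le B_2=B_1+\max_j\|m_j\|$ and
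$$\omega(\phi,\sigma)\le B_3\sigma^s+\rho\qquad\text{for all dyadic }\sigma.\tag{3.8}$$
Here $B_3\geq B$ is a large constant. For large $n$, the constants $C$ below do not depend on $B_3$. The pilot components belong to $\mathcal C(n^{-2/5-\kappa})$.

Fix $j$, and let $g$ denote the errors of the inputs. The population version of $G=G_j$ is
$$\bar G(x,t)=\int K_h(x,u)\Psi(u,t)\,du,\qquad\Psi(u,t)=\Phi_j(u,t-m_j(u);g).$$
Put $N=G-\bar G$ and $N_0(x)=n^{-1}\sum_iK_h(x,X_j^i)\psi^i$. By Bernstein's inequality, w.h.p.
$$\|N_0\|+h\|N_0'\|\le Cn^{-2/5}\sqrt{\log n}.\tag{3.9}$$
We restrict $t$ to $[-T,T]$, where $T=dB_2+2$. A *window* is a dyadic cell of length $\sigma_1\in(h/2,h]$. A rough input can have a large effect in a few windows, as Proposition 2.1 shows. We therefore bound its effect on average over windows.

**Lemma 3.4.** *W.h.p. the following holds for all $\rho\in[n^{-2/5-\kappa},n^{-2/5}]$, all inputs in $\mathcal C(\rho)$ and all $\Delta\in(0,2T]$. There is a function $E_\Delta\ge0$, constant on windows, with*
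$$\int E_\Delta\le Cn^{-2/5}\big(n^{-\kappa}+\sqrt{\Delta\log n}\big),$$
*such that:*

*(i) $|N(x,t)-N(x,t')|\le C\rho+E_\Delta(x)$ if $|t-t'|\le\Delta$;*

*(ii) $|N(x,t)-N_0(x)|+h|\partial_xN(x,t)-N_0'(x)|\le C\rho+E_\Delta(x)$ if $\|g\|\le\Delta$ and $|t-m_j(x)|\le\Delta$.*

*Proof.* Let $P_n$ be the empirical measure. For an interval $J$, put
$$\nu(J,f)=h^{-1}(P_n-P)\big[I(X_j\in J)\{I(Y\le f(X))-\alpha\}\big].$$
Let $W^+$ be the $h$-neighborhood of the window $W$. For $x\in W$, the functions $hK_h(x,\cdot)$ and $h^2\partial_xK_h(x,\cdot)$ are mixtures, of bounded total mass, of indicators of intervals in $W^+$. It thus suffices to compare values of $\nu$, uniformly over $J\subset W^+$. Put $\phi=\sum_{k\ne j}\hat m_k$ and $m=\sum_km_k$. Then $N$ corresponds to $f=\phi+t$, and $N_0$ to $f=m$.

Let $\mathcal S_\sigma$ consist of the sums over $k\ne j$ of step functions of $x_k$ on the dyadic cells of length $\sigma$, with values in $n^{-1}\mathbb Z\cap[-B_2-1,B_2+1]$. Let $\sigma_0\asymp n^{-1/(1+s)}$ be dyadic. Consider a dyadic $\sigma\in[\sigma_0,\sigma_1]$, functions $\varphi,\tilde\varphi\in\mathcal S_\sigma$ and intervals $J_W\subset W^+$. Let $f_W=\varphi+t_W$, and let $\tilde f_W$ be $\tilde\varphi+\tilde t_W$ or $m$. W.h.p., for all such choices,
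$$\sum_Wh|\nu(J_W,f_W)-\nu(J_W,\tilde f_W)|\le C\sqrt{\frac{v\log n}{n\sigma}}+\frac{C\log n}{n\sigma},\qquad v=\sum_W\int_{x_j\in W^+}|f_W-\tilde f_W|\,dx.\tag{3.10}$$
Indeed, once the signs of the summands are fixed, the left side is $(P_n-P)f$ with $|f|\le C$ and $Pf^2\le Cv$. If the levels and the interval endpoints lie in $n^{-1}\mathbb Z$, there are at most $\exp(C\sigma^{-1}\log n)$ choices, and Bernstein's inequality applies. Other values are bracketed between adjacent grid values. By the same union bound this adds at most the last term of (3.10).

Let $\phi_\sigma^-\le\phi\le\phi_\sigma^+$ be the elements of $\mathcal S_\sigma$ obtained from the cellwise infima and suprema of the inputs, rounded outward. Their $L_1$ distance is at most $C(B_3\sigma^s+\rho)$. Monotonicity gives
$$|\nu(J,\phi+t)-\nu(J,\phi^-_{\sigma_0}+t)|\le|\nu(J,\phi^+_{\sigma_0}+t)-\nu(J,\phi^-_{\sigma_0}+t)|+C\|\phi^+_{\sigma_0}-\phi^-_{\sigma_0}\|_1 .\tag{3.11}$$

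Apply (3.10) to the pair $\phi^\pm_{\sigma_0}$, and to the pairs $\phi_\sigma^-,\phi_{2\sigma}^-$ for $\sigma_0\le\sigma<\sigma_1$. With $e_0=n^{-s/(1+s)}$, we have $\sigma_0^s\le Ce_0$, $1/(n\sigma)\le Ce_0$ and $\sigma^{s-1}/n\le Ce_0^2$. Each of these $O(\log n)$ applications contributes $O(\sqrt{n^{-2/5}e_0}\,\log n)$. By the choice of $\kappa$, there are numbers $e_W$ with $\sum_Whe_W\le n^{-2/5-\kappa}$ and
$$\sup_{J\subset W^+,\,t}|\nu(J,\phi+t)-\nu(J,\phi_{\sigma_1}^-+t)|\le C\rho+e_W.$$
Finally apply (3.10) with $\sigma=\sigma_1$ and $\varphi=\tilde\varphi=\phi^-_{\sigma_1}$. For (i) we have $v\le C\Delta$. For (ii) we take $\tilde f_W=m$, so that $v\le C(\Delta+B_3h^s)$. Since $\kappa<s/10$, both claims follow. ∎

*Roughness of an update.* Let $\hat m_j$ be any update with tolerance $\eta=n^{-2/5-\delta}$, before centering. Put $t^*=m_j+T_jg$, so that $\Psi(u,t^*(u))=0$.

**Lemma 3.5.** *In the setting of Lemma 3.4, w.h.p. $\|\hat m_j-t^*\|\le\Delta_1$ and $\omega(\hat m_j,\sigma)\le C\sigma^s+C\rho$ for all dyadic $\sigma$.*

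*Proof.* For $|u-x|\le h$ we have $|\Psi(u,t)|\le C(h+|t-t^*(x)|)$. Hence
$$c\le\partial_t\bar G\le C,\qquad|\bar G(x,t^*(x))|\le Ch,\qquad|\partial_x\bar G(x,t)|\le C\{1+|t-t^*(x)|/h\}.$$
By (3.9) and Lemma 3.4(ii) with $\Delta=2T$, we have $|N|+h|\partial_xN|\le U(x)$ for a function $U\geq\eta$ that is constant on windows and has $\int U\le Cn^{-2/5}\sqrt{\log n}$. In particular, $\|U\|\le Cn^{-1/5}\sqrt{\log n}$. Since $G$ is monotone in $t$, (2.1) gives
$$|\hat m_j-t^*|\le C(h+U)=o(\Delta_1).$$

Let $I$ be an interval inside a window. Let $\Gamma_I$ be the supremum of $|\partial_xG(x,t)|$ over $x\in I$ and $t$ in the convex hull of $\hat m_j(I)$. If $x,x'\in I$ and $\hat m_j(x)\le t<\hat m_j(x')$, then (2.1) and Lemma 3.4(i) give
$$\eta\ge G(x',t)\ge-\eta-|I|\Gamma_I+c\{t-\hat m_j(x)\}-C\rho-E_{\Delta_1}.$$
Consequently, with $U$ and $E_{\Delta_1}$ evaluated on that window,
$$\operatorname{osc}_I\hat m_j\le C(|I|\Gamma_I+\rho+E_{\Delta_1}),\qquad\Gamma_I\le C(1+U/h).\tag{3.12}$$
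Since $\int E_{\Delta_1}\le Cn^{-2/5-\kappa}$, summation gives $\omega(\hat m_j,\sigma)\le C\sigma+C\rho$ for $\sigma\le\sigma_1$. For $\sigma>\sigma_1$, the Lipschitz continuity of $t^*$ gives $\omega(\hat m_j,\sigma)\le C\sigma+\Delta_1\le C\sigma^s$. ∎

The factor multiplying $\rho$ in Lemma 3.5 cannot be iterated indefinitely. The next lemma removes it. Put
$$\rho_*=n^{-2/5}/\log n,\qquad\Delta_2=(\log n)^{-4}.$$

**Lemma 3.6.** *W.h.p., for all inputs in $\mathcal C(\rho_*)$ with $\|g\|\le\Delta_2$, every update satisfies $\omega(\hat m_j,\sigma)\le C\sigma^s+\rho_*$ for all dyadic $\sigma$.*

*Proof.* We show that $G(\cdot,t)$ is strictly monotone on most dyadic cells $I$ of length $\sigma_2\asymp h/\sqrt{\log n}$.

Put $E=E_{\Delta_1}+E_{(d+1)\Delta_2}$, so that $\int E=o(\rho_*)$. Discard the cells not contained in $[2h,1-2h]$, and those on which $E>\rho_*$. Their total length is $o(1)$. On a remaining cell, the symmetry of $K$ gives $\bar G(x,t^*(x))=O(h^2)$, and so $|\hat m_j-t^*|\le Cn^{-2/5}\sqrt{\log n}$. Thus $t-t^*(x)=o(h)$ for $x\in I$ and $t$ in the convex hull of $\hat m_j(I)$.

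For these $(x,t)$, symmetry of $K$ and equicontinuity of the second derivatives of $\Psi$ yield
$$\partial_x\bar G(x,t)=\partial_u\Psi(x,t^*(x))+o(h)=-\partial_t\Psi(x,t^*(x))\,(t^*)'(x)+o(h).$$
Also $\partial_t\Psi(x,t^*(x))=p_j(x)+O(\Delta_2)$. By (3.9) and Lemma 3.4(ii),
$$-\frac{\partial_xG(x,t)}{\partial_t\Psi(x,t^*(x))}=Z(x)+(T_jg)'(x)+o(h),\qquad Z=m_j'-N_0'/p_j.\tag{3.13}$$
The process $Z$ does not depend on the inputs. Choose a deterministic sequence $\epsilon\to0$, with $\epsilon\ge(\log n)^{-1/4}$, such that the remainder in (3.13) is at most $\epsilon h$. By (3.6), $\|(T_jg)''\|\le\epsilon^2$.

The variance of $N_0''(x)$ is $O(1/(nh^5))=O(1)$, so the total variation of $Z$ is $O_P(1)$. The cells with $\operatorname{osc}_IZ>\epsilon h$ thus have total length $O_P(\sigma_2/(\epsilon h))=o_P(1)$. Discard them too.

Next let $\mathcal A=\{x\in[2h,1-2h]:|Z(x)+(T_jg)'(x)|\le6\epsilon h\}$. Split $[2h,1-2h]$ into $\lceil\epsilon/h\rceil$ equal pieces. On each piece $(T_jg)'$ varies by at most $\epsilon h$. By the Cauchy–Schwarz inequality, with $|\cdot|$ denoting Lebesgue measure,
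$$|\mathcal A|^2\le\lceil\epsilon/h\rceil\cdot\big|\{(x,x')\text{ in a common piece}:|Z(x)-Z(x')|\le13\epsilon h\}\big| .$$
The right side does not depend on the inputs. Pairs with $|x-x'|\le2h$ contribute $O(\epsilon)$. For any other pair, $Z(x)-Z(x')$ is a constant plus a sum of i.i.d. terms bounded by $C/(nh^2)$, and its variance is of exact order $1/(nh^3)\asymp h^2$. By the Berry–Esseen theorem it lies in $[-13\epsilon h,13\epsilon h]$ with probability $O(\epsilon)$. Hence $|\mathcal A|=o_P(1)$, uniformly in the inputs. Discard the cells contained in $\mathcal A$. W.h.p. all discarded cells have total length at most a deterministic $o(1)$.

On a retained cell, $\gamma_I=\sup_I|Z+(T_jg)'|$ satisfies $6\epsilon h<\gamma_I\le C$. By (3.13), $\partial_xG$ has constant sign there, and $c\gamma_I\le|\partial_xG|\le C\gamma_I$. Since $\rho_*\le C\sigma_2\epsilon h$, (3.12) gives $\operatorname{osc}_I\hat m_j\le C\sigma_2\gamma_I$.

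We now count level crossings. Let $\sigma\le\sigma_2$, and suppose that $t$ lies strictly between two values of $\hat m_j$ on a subcell of $I$ of length $\sigma$. By (2.1) and continuity in $x$, that subcell contains a point where $|G(\cdot,t)|\le\eta$. These points form an interval of length at most $C\eta/\gamma_I$ in $I$, which meets at most $2+C\eta/(\gamma_I\sigma)$ subcells. Integrating over $t$, the contribution of $I$ to $\omega(\hat m_j,\sigma)$ is at most
$$(2\sigma+C\eta/\gamma_I)\operatorname{osc}_I\hat m_j\le C\sigma_2(\sigma+\eta).$$
By (3.12), the discarded cells contribute at most $C\sigma+o(\rho_*)$. Since $\eta=o(\rho_*)$, we get $\omega(\hat m_j,\sigma)\le C\sigma+o(\rho_*)$. For $\sigma>\sigma_2$ we have $\rho_*\le\sigma^s$, and Lemma 3.5 suffices. ∎

*Completion of the proof.* Choose $B_3$ larger than the coefficients of $\sigma^s$ in Lemmas 3.5 and 3.6. By Lemma 3.5 and (3.7), the error falls below $\Delta_2$ within $O(\log\log n)$ cycles. During these cycles the parameter $\rho$ in (3.8) grows from $n^{-2/5-\kappa}$ by at most a power of $\log n$, so it stays below $\rho_*$. From then on Lemma 3.6 applies. By induction, all iterates lie in $\mathcal C(\rho_*)$ and (3.7) holds for every $l$. In particular, $\|g\|\le C\Delta_1$ after $C\log n$ cycles.

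In this range, for $|e|\le C\Delta_1$,
$$\Phi_j(u,e;g)=\Phi_j(u,e;0)+p_j(u)\Pi_jg(u)+O(\Delta_1\|g\|_1),$$
and $\Pi_jg$ is Lipschitz with constant $C\|g\|_1$. By the definition of $\beta_j^*$,
$$\bar G(x,m_j(x)+e)=\bar p_j(x)\{e-\beta_j^*(x)+\Pi_jg(x)\}+O\big(\Delta_1\{|e-\beta_j^*(x)|+\|g\|_1\}\big).$$
Together with (2.1) and Lemma 3.4(ii), this gives
$$\hat m_j-m_j=\beta_j^*+\zeta_j-\Pi_jg+r_j,\qquad|r_j|\le C(\rho_*+E_{C\Delta_1}+\Delta_1\|g\|_1),\tag{3.14}$$
where $\int E_{C\Delta_1}\le\rho_*$.

By Lemma 3.3, the centered iteration $\beta_j\leftarrow\beta_j^*-\Pi_j\beta$ has a unique fixed point, and $\|\beta\|_1\le C\|\beta^*\|_1=O(h^2)$. This also gives $\|\beta_j-\beta_j^*\|=O(h^2)$. Moreover, $\int\zeta_j$ and $\Pi_j\zeta(u)$ are averages of bounded centered i.i.d. variables, the latter Lipschitz in $u$. They are thus uniformly $O_P(\sqrt{\log n/n})$.

It follows that $y_j=g_j-\beta_j-(\zeta_j-\int\zeta_j)$ obeys the centered linear iteration, with perturbations $r_j+o(\rho_*)$. At first $\|r_j\|_1\le C\Delta_1^2$. By Lemma 3.3, $\|g\|_1\le C\Delta_1^2$ after $C\log n$ further cycles. Then $\|r_j\|_1\le C\rho_*$, and after another $C\log n$ cycles $\|y\|_1\le C\rho_*$. By (3.14), each later $|y_k|$ is bounded by a function that is constant on windows and has integral at most $C\rho_*$.

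It remains to make this bound uniform. By (3.9), $\zeta_k$ oscillates by $o(\rho_*)$ on dyadic cells of length $\sigma_3\asymp n^{-1/4}$. Put $\phi_0=\sum_{k\ne j}(m_k+\beta_k)$, a deterministic function. The sum of the inputs now lies between $\phi_0+\varphi^-$ and $\phi_0+\varphi^+$, where
$$\varphi^\pm\in\mathcal S_{\sigma_3},\qquad\|\varphi^\pm\|_1\le n^{-2/5}\log n,\qquad\|\varphi^+-\varphi^-\|_1\le C\rho_* .$$
Apply Bernstein's inequality as in (3.10), but to one interval at a time. W.h.p., for all such $\varphi^\pm$, all $x$, all $J\subset[x-h,x+h]$ and all $|t-m_j(x)|\le C\Delta_1$,
$$|\nu(J,\phi_0+\varphi^\pm+t)-\nu(J,\phi_0+t)|\le C\sqrt{\frac{n^{-2/5}\log^2n}{nh\sigma_3}}+\frac{C\log n}{nh\sigma_3}=o(\rho_*),$$
$$|\nu(J,\phi_0+t)-\nu(J,m)|\le C\sqrt{\frac{\Delta_1\log n}{nh}}=o(\rho_*).$$
Bracketing as in (3.11) gives $|N(x,t)-N_0(x)|\le C\rho_*$ for every $x$. So $E_{C\Delta_1}$ can be dropped from (3.14), and $\|y\|\le C\rho_*$ in all later cycles. This is the first assertion of the theorem. The second follows from the Lindeberg central limit theorem applied to $\zeta_j(x)$. ∎
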